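# Sybil-Proof Redistribution of Transaction Fees in Blockchains with Dispersed Stake

Claude

*Autonomous unpublished manuscript*

## Abstract

Transaction Fee Redistribution Mechanisms (TFRMs) lower the cost of a blockchain by returning fees to its users. In a permissionless system, however, whoever receives a rebate can try to raise it with fake bids. We study how much value can be left with users once these incentives are removed. Each user has one transaction, of size at most $1$ and per-unit value at most $R$, and a block has capacity $k$. Nobody holds more than an $\varepsilon$ fraction of the stake, the miner has no valuable transaction of its own, and there are no side contracts.

For $k\ge 1024$, we construct a prior-free mechanism, S-TFRM, that uses trusted on-chain randomness and pays rebates according to stake. It is exactly incentive compatible for users who can open any number of accounts, and for a stake-holding miner who can censor and inject transactions. It is ex-post individually rational and never runs a deficit. Whenever the optimal welfare is at least one unit of currency, users in total keep, in expectation and net of fees, at least a fraction
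$$1-\varepsilon-\frac{8}{\sqrt k}-\frac{3\log^* R}{k}$$
of it. For $R\ge4$, every anonymous mechanism with these properties loses a fraction $\Omega(\varepsilon)$. The optimal loss in large blocks is therefore $\Theta(\varepsilon)$. No positive fraction can be guaranteed if stake is ignored, if allocation must be exactly efficient, or if values are unbounded.

## 1 Introduction

A public blockchain charges fees in order to decide which transactions deserve its scarce block space. If the blockchain is viewed as a shared resource, the money collected is a cost of making that decision, and we would like users to get it back.

**Transaction Fee Redistribution Mechanism (TFRM).** Damle, Padala and Gujar [7] introduced TFRMs for this purpose. Their mechanism, R-TFRM, charges VCG prices and gives rebates to the transactions in the block. Confirmed users recover a fixed fraction of their payments whatever the miner does.

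That guarantee has three limitations. Truthfulness holds only for users already in the block. The miner still profits from fake bids. Finally, an honest miner may have to fund a deficit, which a randomized variant removes in expectation under a condition on the bids. The authors ask whether randomized rebates allow stronger guarantees, and they leave transactions of varying sizes open.

**Our Goal.** We ask whether net fees can be made negligible without relaxing user incentive compatibility (UIC), miner incentive compatibility (MIC), individual rationality (IR) or weak budget balance (WBB). We call a TFRM with all four properties *permissionless*. Its *Surplus Index* (SI) is the worst-case fraction of the optimal welfare that users keep after fees and rebates. An SI near $1$ means both that the allocation is nearly efficient and that net fees are a small fraction of the optimal welfare.

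**TFRM: Challenges.** There are two main obstacles.

*User IC.* A rebate paid per account invites fake accounts. The natural remedy is to pay in proportion to a weight that can be divided but not created, which we call *stake*. Burning fees does this implicitly [22]. But every stakeholder then becomes a seller. Suppose that $k$ users bid $1$ for $k$ slots and VCG revenue is shared pro rata. A holder of stake $w$ can add a losing bid just below $1$, pay nothing, and gain almost $wk$.

*Miner IC.* To make fake bids costly, the mechanism must sometimes charge a price while slots remain empty. A high bid may then displace several paying users. If this lowers the rebates, a miner with stake will censor that bid.

**Our Contributions.** We use the model of Section 3. Each user has one transaction with per-unit value in $[0,R]$, and each party holds at most a known fraction $\varepsilon$ of the stake. The miner has no valuable transaction and makes no side contracts. Mechanisms are anonymous and may use trusted randomness. SI is taken over instances with optimal welfare at least $1$. The negative results assume that $R\ge4$ and that $1/\varepsilon$ is an integer.

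1. **Two necessary departures.** A permissionless TFRM has $\mathrm{SI}=0$ if it ignores stake or is exactly efficient (Theorem 1).

2. **Limits of stake-based rebates.** Every permissionless TFRM has $\mathrm{SI}\le1-\varepsilon/64$ (Theorem 2) and $\mathrm{SI}\le 8\sqrt{k/(\varepsilon\log^*R)}$ (Theorem 3). Both bounds allow arbitrary randomized and non-linear rules.

3. **Stake-based TFRM (S-TFRM).** Our main result is an explicit permissionless TFRM, for $k\ge1024$ and transactions of varying sizes, with
$$\mathrm{SI}\ \ge\ 1-\varepsilon-8/\sqrt k-3\log^*R/k$$
(Theorems 4 and 5). It needs no prior and no externally set base fee.

Thus, in large blocks, the unavoidable cost of fees is proportional to the largest stake (Corollary 1). For example, if nobody holds more than a third of the stake, the guarantee tends to $2/3$ as $k$ grows with $R$ fixed. It tends to $1$ as stake also becomes dispersed.

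## 2 Related Work

**Transaction Fee Mechanism (TFM).** Roughgarden [22] formalizes the incentives of users and miners, and observes that burning acts as a refund to currency holders. Kiayias et al. [13] study the monetary effects of this refund. The standard incentive definitions [6, 22] leave it out of the players' utilities, whereas we count each player's share of the returned fees.

Chung and Shi [6] show that, with finite blocks, no non-trivial UIC mechanism resists side contracts between the miner and a user. We therefore do not require this property. Basu et al. [3] weaken the gain from fake bids by spreading fees over many miners. Shi et al. [23] study miners who receive a fraction of the revenue in a cryptographic model that prevents censorship. Akbarpour and Li [1] and Komo et al. [14] give impossibility results for static truthful auctions whose seller keeps all the revenue.

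**Redistribution Mechanism (RM).** Bailey [2] and Cavallo [5] compute each agent's rebate from the other agents' bids. Guo and Conitzer [11] and Moulin [17] find worst-case optimal rebates. Like Moulin, we measure losses against the optimal welfare. Sacrificing efficiency is known to improve redistribution [8, 9, 10]. These works assume verified identities and an honest center. Without rebates, Hartline and Roughgarden [12] show that $m$ bidders competing for $k$ units can be guaranteed only a $1/\Theta(1+\log(m/k))$ fraction of the optimal welfare.

**False Identities.** Tsuruta et al. [24] show that the Vickrey auction is the only efficient false-name-proof single-item RM, and Pan et al. [21] prove a related characterization. Mazorra and Della Penna [16] show that a Sybil-proof rule can distribute at most a fraction $m/2^{m-1}$ of a fixed reward among $m$ identities. They also note that weighting by capital avoids this loss. In our problem the reward is not fixed, since its recipients can change it by bidding. Yokoo et al. [25] meet the same difficulty in double auctions and resolve it with an externally chosen threshold price.

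**Ideas We Use.** Our price index adapts the smooth upper bounds of Nissim et al. [20], and resembles the monopolistic revenue used by Lavi et al. [15]. Letting confirmed bids determine the rebate comes from R-TFRM [7]. Claim 1 extends the halving argument of [16] to several slots. Adding many lower bids, as in Theorems 1 and 2, is a device also used in [21]. An iterated logarithm of the range arises for a similar reason in differential privacy [4].

To our knowledge, no earlier prior-free mechanism is permissionless in our sense and guarantees users a constant fraction of the optimal welfare.

## 3 Preliminaries

We write $\log$ for $\log_2$. The quantity $\log^*R$ is the number of applications of $\log$ needed to bring $R$ down to at most $1$. For a set $B$, we write $B-a$ for $B\setminus\{a\}$.

**TFRM Model.** A block has integer capacity $k$. Each of finitely many users $i$ has a transaction of size $\sigma_i\in(0,1]$, a per-unit value $v_i\in[0,R]$, and a stake $w_i\in[0,\varepsilon]$. Here $R\ge1$, $0<\varepsilon\le1$ and $\sum_iw_i=1$. A user with $v_i=0$ is a *passive holder*. Stake may be a token balance, or any other weight that cannot be created, such as one credential per registered person.

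The mechanism deals with *accounts* $a=(b_a,\sigma_a,w_a)$, each consisting of a per-unit bid, a size and a stake. An honest user has the single account $(v_i,\sigma_i,w_i)$. The ledger records all positive stakes, but a bid is visible on-chain only if it is included in the block.

**Definition 1 (TFRM).** A TFRM consists of the following rules.

- An *inclusion rule*, run by the miner, selects a block $I$ of accounts of total size at most $k$.
- A *confirmation rule* selects a subset of $I$.
- A *payment rule* assigns each account a net payment $p_a$, possibly negative, and assigns the miner a revenue $\mu\ge0$.

The last two rules depend only on $I$, the ledger, and trusted coins drawn after $I$ is fixed, as in [6, 7]. An account with no stake that is outside $I$ is invisible and has $p_a=0$. All rules may be randomized and may depend on $k,\varepsilon,R$. They are *anonymous*: renaming accounts permutes the distribution of outcomes accordingly.

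As usual for RMs, money that is collected and not paid out leaves the game.

**Utility Model.** Players are myopic and risk neutral. A strategic user may open any finite number of accounts, with arbitrary bids in $[0,R]$ and sizes in $(0,1]$, and divide her stake among them. She obtains $\sigma_iv_i$ if at least one of her confirmed accounts has size at least $\sigma_i$. Her utility $u_i$ is the value she obtains minus the net payments of all her accounts. This covers misreporting, fake bids, duplicates, padding and hiding stake in separate accounts.

The miner is a passive holder, possibly with zero stake, who also receives $\mu$. A strategic miner may open accounts in the same way and may choose any feasible block after seeing all bids.

### 3.1 TFRMs: Desirable Properties

**Definition 2 (Permissionless TFRM).** A TFRM is *permissionless* if it satisfies the following.

- **UIC.** With an honest miner, honesty maximizes each user's expected utility, whatever accounts the others submit.
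- **MIC.** Honesty maximizes the miner's expected utility, whatever its stake in $[0,\varepsilon]$ and whatever accounts the others submit.
- **IR.** An honest user's utility is non-negative in every outcome.
- **WBB.** In every outcome, $\sum_ap_a\ge\mu$.

Let $\mathrm{OPT}$ be the largest total value $\sum\sigma_iv_i$ of a set of users whose total size is at most $k$. A TFRM satisfies *allocative efficiency* (AE) if honest play always yields welfare $\mathrm{OPT}$.

**Definition 3 (Surplus Index).** Under honest play,
$$\mathrm{SI}=\inf_{\text{instances with }\mathrm{OPT}\ge1}\ \frac{\sum_i\mathbb E[u_i]}{\mathrm{OPT}}.$$

The condition $\mathrm{OPT}\ge1$ fixes the unit in which $R$ is measured. As in classical RMs, the sum includes users who receive only a rebate.

Total utility is welfare minus net fees, and net fees are non-negative by WBB. On these instances, expected welfare is therefore at least $\mathrm{SI}\cdot\mathrm{OPT}$, and expected net fees are at most $(1-\mathrm{SI})\,\mathrm{OPT}$. SI differs from the redistribution index of [7], which divides rebates by gross payments.

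### 3.2 Standard Instances

In Sections 4 and 5 we assume that $R\ge4$ and that $1/\varepsilon$ is an integer. A *standard instance* has $1/\varepsilon$ passive holders of stake $\varepsilon$, together with *bidders* of stake $0$. All sizes are $1$. We identify the instance with the multiset $B$ of bidders' values, and write $y^n$ for $n$ copies of $y$. Let $d(B)\ge0$ be the expected net amount received by one holder's account.

A holder can add a multiset $F$ of zero-stake bids. Hence UIC gives
$$d(B\cup F)-\mathrm{pay}(F)\le d(B),\tag{1}$$
where $\mathrm{pay}(F)$ is the total expected net payment of $F$ in $B\cup F$.

We also use Myerson's lemma [18]; see also [19]. Fix the other accounts. Let $x(z)$, $p(z)$ and $U(z)=zx(z)-p(z)$ be the confirmation probability, expected net payment and utility of a bidder with value $z$. UIC implies that $x$ is non-decreasing and that $U(z)=U(0)+\int_0^zx$. In particular, $U$ is non-decreasing and $1$-Lipschitz. IR gives $p(z)\le zx(z)$.

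## 4 Impossibility of a Positive Surplus Index without Stake or with AE

We first show that bidders without stake keep little when demand is high.

**Claim 1.** *In a permissionless TFRM, the bidders of the standard instance $y^{2n}$ have total expected utility at most $3k^2y/n$.*

The mechanisms of [7] ignore stake and always confirm the highest bids. A permissionless mechanism must use stake and must give up exact efficiency.

**Theorem 1.** *Let $R\ge4$ and $1/\varepsilon\in\mathbb N$. A permissionless TFRM has $\mathrm{SI}=0$ if (i) its outcome depends only on bids and sizes, or (ii) it satisfies AE.*

*Proof Sketch.* In case (i), the argument for Claim 1 applies to all users. In case (ii), losing bids are free, so they cannot be allowed to increase rebates. But without losing bids there is no revenue to return. Appendix A contains both proofs. ∎

## 5 Stake-Based TFRMs: Effect of Strategic Stakeholders

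We now allow rebates to depend on stake and the allocation to be inefficient. Some loss remains at every block size.

**Theorem 2.** *Let $R\ge4$ and $1/\varepsilon\in\mathbb N$. For every $k\ge1$, every TFRM satisfying UIC, IR and WBB has $\mathrm{SI}\le1-\varepsilon/64$.*

*Proof Sketch.* A congested block must pay large rebates. A holder can afford to fill about $\varepsilon k/4$ slots with fake bids, so a block that is this far from congestion must pay large rebates too. These must be funded by high prices, which turn away users who would have fit. ∎

**Effect of a Strategic Miner.** Censorship makes a bound on values necessary.

**Theorem 3.** *Let $R\ge4$ and $1/\varepsilon\in\mathbb N$. Every permissionless TFRM satisfies*
$$\mathrm{SI}\le8\sqrt{\frac{k}{\varepsilon\log^*R}}.$$
*In particular, a TFRM that is permissionless for unbounded values has $\mathrm{SI}=0$.*

*Proof Sketch.* A truthful mechanism cannot collect a constant fraction of a bid at every scale. In a large enough range, we can therefore choose many high bids that generate almost no rebates. These bids crowd out a group of lower bids that would generate large rebates, and the miner prefers to censor them. ∎

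Appendix A proves both theorems.

## 6 S-TFRM: A Permissionless TFRM with Near-Optimal Surplus

Let $L=\log^*R$. Throughout this section we assume
$$k\ge1024\qquad\text{and}\qquad\varepsilon+8/\sqrt k+3L/k<1.\tag{2}$$
If the second condition fails, the promised bound on SI is met by confirming and charging nothing. Set
$$\beta=\varepsilon+\frac1{\sqrt k},\quad\Lambda=\frac1\beta,\quad\gamma=(1-\beta)\Big(1-\frac1k\Big),\quad S=k-6\sqrt k-3L,\quad\kappa=\gamma S.$$
Then $1<\Lambda\le\sqrt k$ and $0<\kappa<k$.

The design rests on one requirement: fake bids may raise the rebate per unit of stake by at most $\Lambda$ times their expected fees, before a discount introduced below. A party with stake at most $\varepsilon<1/\Lambda$ then cannot recover those fees. The proofs for this section are in Appendix B.

**Random Multiplier.** All prices in a block are multiplied by one random number $\xi\ge1$, drawn as follows.

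- With probability $1-1/k$, use the distribution with $\Pr[\xi>x]=\beta x^{\beta-1}$ for $x\ge1$. It has an atom of mass $1-\beta$ at $1$.
- Otherwise, set $\xi=2^n$ with probability $\frac1{(n+1)(n+2)}$, for $n=0,1,2,\dots$

Thus $\Pr[\xi=1]\ge\gamma$. The tail of $\xi$ makes a bid costly even when it is far above the usual price. To quantify this, define the increasing function
$$h(t)=\max\Big\{\gamma t^{1-\beta},\ \frac1{2k\,(2+\log(1/t))^2}\Big\},\qquad0<t\le1.$$

**Claim 2.** *If $0<ty\le\rho\le y\le z$, then $\mathbb E[\xi\rho\cdot\mathbf 1\{\xi\rho\le z\}]\ge y\,h(t)$.*

**Price Curve.** We next define a function $\theta$. Its role is that demand of total size $x$ at bid $y$ supports a price of $y\,\theta(x)$.

For motivation, take $\kappa=\gamma k$, $h(t)=\gamma t^{1-\beta}$ and $\theta(x)=(x/k)^\Lambda$. Then
$$\kappa\theta'(x)=\Lambda h(\theta(x))\qquad\text{and}\qquad\kappa\theta(x)=x\,h(\theta(x)).$$
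If total rebates are $\kappa$ times the price, the first identity says that bids pay for their influence. The second says that fees cover the rebates.

The actual curve must also handle indivisible transactions and nearly empty blocks. Let $\tau=1/(k^4R)$. Put $t_n=\tau$ for $n\le0$, and
$$t_{n+1}=\min\Big\{1,\ t_n+\frac\Lambda\kappa h(t_{n-2})\Big\}\qquad(n\ge0).\tag{3}$$
The increments are bounded away from zero until the sequence reaches $1$. Let $N$ be the first index with $t_N=1$, and let $x_0=k-2-N$. Define $\theta(x_0+n)=t_n$ for all integers $n$, and interpolate linearly. Then $\theta:\mathbb R\to[\tau,1]$ is non-decreasing and equals $1$ on $[k-2,\infty)$.

**Claim 3.** *We have $N\le k$. Moreover, for every real $x$:*

*(a) $\kappa\,[\theta(x+1)-\theta(x+1-s)]\le\Lambda s\,h(\theta(x-1))$ for all $s\ge0$;*

*(b) if $\theta(x+1)>\tau$, then $\kappa\,\theta(x+1)\le(x-\Lambda)\,h(\theta(x-1))$.*

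**Price and Rebate Functions.** An account with stake $w_a$ pays a fraction $1-\Lambda w_a$ of the price. This discount removes the gain from bidding through one account while holding stake in another. The account's *effective bid* is
$$z_a=\frac{b_a}{1-\Lambda w_a}.$$
Since $1-\Lambda\varepsilon\ge1/\sqrt k$, we have $z_a\le kR$.

For a set $B$ of accounts, let $D_B(y)$ be the total size of those with $z_a\ge y$. Define
$$P(B)=\max_{0<y\le kR}y\,\theta(D_B(y)),\qquad Q(B)=\max_{0<y\le kR}y\,\theta(D_B(y)+1),$$
$$G(B)=\kappa\,\big(Q(B)-k^{-3}\big).$$
Each maximum is attained at an effective bid or at $kR$, and is at least $kR\tau=k^{-3}$. Hence $G\ge0$. We call $P$ the *price index*. The function $G$ gives the expected rebate per unit of stake.

> **Figure 1: S-TFRM.**
>
> 1. *Inclusion Rule.* Sort accounts by decreasing effective bid, breaking ties uniformly at random. The block $I$ is the longest prefix of total size at most $k$.
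> 2. *Confirmation Rule.* Draw $\xi$ on-chain. Confirm $a\in I$ if and only if $z_a\ge\xi P(I-a)$.
> 3. *Payment Rule.* A confirmed account pays the fee $(1-\Lambda w_a)\,\sigma_a\,\xi P(I-a)$. Let $T$ be the sum of the fees, and let $\overline T$ be its expectation over $\xi$ for this block. Every account, inside or outside the block, receives the rebate $w_a\,G(I-a)\,T/\overline T$. If $\overline T=0$, all rebates are zero.
> 4. *Miner Revenue Rule.* Set $\mu=0$. The miner earns the rebate on its stake.

All accounts outside the block are paid at the same rate per unit of stake, so the chain never needs their bids. The next claim shows that the honest block carries all the information needed for prices and rebates.

**Claim 4.** *(a) $P$, $Q$ and $G$ are non-decreasing under set inclusion, and $P(B)\le Q(B-a)$ for all $B$ and $a$.*

*(b) Suppose the inclusion rule selects $I$ from $A$. Then $P(I-a)=P(A-a)$ and $Q(I-a)=Q(A-a)$ for all $a\in A$. If $a\notin I$, then $z_a\le P(A-a)$.*

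### 6.1 S-TFRM: Analyzing User and Miner Manipulation

The next two claims hold for every feasible block, including one chosen by a strategic miner. For $c\in I$, let
$$\pi_c=\sigma_c\,\mathbb E\big[\xi P(I-c)\cdot\mathbf 1\{\xi P(I-c)\le z_c\}\big]$$
be its expected fee before the discount.

**Claim 5.** *For every block $I$, we have $G(I)\le\overline T$. Consequently, the rebates sum to at most $T$ in every outcome, and account $a$ has expected rebate $w_aG(I-a)$.*

**Claim 6.** *For every block $I$ and every set $F$ of accounts with total stake $w\le\varepsilon$,*
$$\mathbb E\Big[\sum_{a\in F}p_a\Big]\ \ge\ (1-\Lambda w)\sum_{c\in F\cap I}\pi_c\ -\ w\,G(I\setminus F).$$

So, however a party arranges its accounts, it obtains at most the discount due to its total stake and the rebate generated by other parties' bids.

**Theorem 4.** *Under (2), S-TFRM is permissionless: it satisfies UIC, MIC, IR and WBB as in Definition 2.*

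*Proof Sketch.* Claim 6 shows that fake accounts do not pay for themselves. Monotonicity of $P$ shows that they cannot lower a user's price. Monotonicity of $G$ shows that censorship cannot raise the miner's rebate. Claim 5 gives WBB. ∎

### 6.2 S-TFRM: Reduction in Transaction Fees

**Theorem 5.** *Under (2), honest play in S-TFRM gives $\sum_i\mathbb E[u_i]\ge(\kappa/k)\,\mathrm{OPT}-k^{-2}$ on every instance. Hence*
$$\mathrm{SI}\ \ge\ 1-\varepsilon-\frac8{\sqrt k}-\frac{3\log^*R}k.$$

*Proof Sketch.* At any per-unit price, the buyers' surplus plus the price of the whole block is at least $\mathrm{OPT}$. Users receive at least a fraction $\kappa/k$ of the first term through confirmation. Up to an additive $k^{-2}$, they receive the same fraction of the second through rebates. ∎

**Corollary 1.** *Let $R\ge4$ and $k\ge\max\{1024,\ \varepsilon^{-2},\ \varepsilon^{-1}\log^*R\}$. The supremum $\mathrm{SI}^*$ of the Surplus Index over all permissionless TFRMs satisfies*
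$$\varepsilon/128\ \le\ 1-\mathrm{SI}^*\ \le\ 12\,\varepsilon.$$

*Proof.* The upper bound follows from Theorems 4 and 5, and is trivial if $12\varepsilon\ge1$. For the lower bound, restrict the mechanism to stakes at most $\varepsilon'=1/\lceil1/\varepsilon\rceil\ge\varepsilon/2$ and apply Theorem 2. ∎

**Discussion on S-TFRM.** The guarantee concerns users in total. A user without stake receives no rebate, and Claim 1 shows that such users can keep little under heavy congestion in any permissionless TFRM. The choice of weights therefore determines who benefits.

The welfare guarantee holds in expectation. With probability at most $\beta+1/k$ the multiplier exceeds $1$, and the block may then confirm few transactions. We have not optimized the constants.

## 7 Conclusion

In our model, fee redistribution is compatible with exact incentive compatibility for users and for a stake-holding miner, even when identities are free. It requires rebates tied to stake, some inefficiency, and a very weak bound on values. With these ingredients and large blocks, users keep all but a $\Theta(\varepsilon)$ fraction of the optimal welfare, and this order is optimal.

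**Future Work.** We have not determined the leading constant of the loss, or whether the $1/\sqrt k$ term is necessary. Other open cases are users with several valuable transactions, and exact budget balance, in which no money leaves the game.

## A Proofs for Results from Sections 4 and 5

By IR and WBB, utilities are non-negative and sum to at most $\mathrm{OPT}$. By anonymity, each of $n$ identical bidders therefore has expected utility at most $\mathrm{OPT}/n$. We use this repeatedly.

### A.1 Proof of Claim 1

Let $U_j$ be a bidder's expected utility in $y^j$, so that $U_n\le ky/n$. In $y^{j+1}$, at most $k(k-1)$ ordered pairs of bidders are confirmed. For $j\ge n$, two given bidders are therefore both confirmed with probability at most
$$\frac{k(k-1)}{(j+1)j}\le\frac{k^2}{n^2}.$$

Put $c=yk^2/n^2$. A bidder in $y^j$ who submits two copies of her bid obtains at least $2U_{j+1}-c$. UIC gives $U_{j+1}-c\le(U_j-c)/2$. Iterating from $j=n$ yields $U_{2n}\le2^{-n}ky/n+c$. Since $2^{1-n}\le1/n$,
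$$2nU_{2n}\le2^{1-n}ky+2k^2y/n\le3k^2y/n.\qquad∎$$

### A.2 Proof of Theorem 1

**(i)** Take $n\ge\max\{k,1/\varepsilon\}$. For $j\ge n$, consider $j$ users of value and size $1$ who share all the stake equally. Since outcomes do not depend on stake, the proof of Claim 1 applies unchanged to these instances. With $2n$ users, total utility is at most $3k^2/n$, while $\mathrm{OPT}=k$. Let $n\to\infty$.

**(ii)** Let $C$ be the standard instance with $k$ bidders of value $2$. By AE, each bidder would be confirmed at any positive bid. By UIC and IR, her expected net payment is at most $0$. WBB then gives $d(C)=0$.

Add a set $F$ of $n$ bidders of value $2-\eta$, where $0<\eta<1$. By AE they are never confirmed, so $\mathrm{pay}(F)\le0$. Inequality (1) forces $d(C\cup F)=0$ and $\mathrm{pay}(F)=0$. Thus the holders and the added bidders have zero utility.

If a bidder of value $2$ had value $2-\eta$, her utility would be at most $2k/n$. Since $U$ is $1$-Lipschitz, her actual utility is at most $\eta+2k/n$. As $\mathrm{OPT}=2k$, we get $\mathrm{SI}\le\eta/2+k/n$. Let $n\to\infty$ and $\eta\to0$. ∎

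### A.3 Proof of Theorem 2

Suppose that $\delta=1-\mathrm{SI}<\varepsilon/64$. Let $q=\lceil\varepsilon k/4\rceil$, so that $1\le q\le k$. Consider the following standard instances, where exponents denote multiplicities:
$$B_1=(4^k,\,3^n,\,1^{q-1}),\qquad B_2=(4^{k-q+1},\,1^{q-1}),\qquad B_3=(4^{k-q},\,1^q).$$
Below, $o(1)$ refers to $n\to\infty$.

*Step 1: rebates in $B_1$.* Here $\mathrm{OPT}=4k$. Any bidder would have utility at most $4k/n$ if her value were $3$. So each bidder of value $4$ has utility at most $1+o(1)$, and each bidder of value $1$ has utility $o(1)$.

Let $X$ be the expected number of confirmed bidders of value $3$, and let $Y$ be the total expected net payment of all bidders of value $3$. Expected welfare is at most $4k-X$, so $X\le4\delta k$. IR gives $Y\le3X$. Summing all utilities,
$$4(1-\delta)k\le k+(3X-Y)+d(B_1)/\varepsilon+o(1).$$
Therefore
$$\begin{aligned}d(B_1)-Y&=\varepsilon\big(d(B_1)/\varepsilon-Y\big)-(1-\varepsilon)Y\\&\ge\varepsilon(3k-4\delta k-3X)-3(1-\varepsilon)X-o(1)\\&\ge3\varepsilon k-16\delta k-o(1).\end{aligned}$$

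*Step 2: payments in $B_2$.* A holder can turn $B_2$ into $B_1$ by adding $n$ bids of $3$ and $q-1$ bids of $4$. The latter pay at most $4(q-1)\le\varepsilon k$ in total. Applying (1) and letting $n\to\infty$,
$$d(B_2)\ge2\varepsilon k-16\delta k\ge\tfrac74\varepsilon k.$$
By WBB, the $k$ bidders in $B_2$ pay at least $7k/4$ in total, in expectation. Those of value $1$ pay at most $1$ each. Hence a bidder of value $4$ pays at least $7/4$ and has utility at most $9/4$.

*Step 3: welfare in $B_3$.* If that bidder bids $1$ instead, the instance becomes $B_3$. Let $x$ be her confirmation probability there. She pays at most $x$, so the deviation gives her at least $3x$. UIC implies $x\le3/4$.

All $k$ bidders of $B_3$ fit in the block, and its $q$ bidders of value $1$ are each confirmed with probability $x$. The expected welfare loss is thus at least
$$\frac q4\ge\frac{\varepsilon k}{16}\ge\frac{\varepsilon}{64}\,\mathrm{OPT}(B_3).$$
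This contradicts $\delta<\varepsilon/64$. ∎

### A.4 Proof of Theorem 3

Suppose that $\alpha=\mathrm{SI}>0$. Let the miner be one of the holders in a standard instance $B$, and let $H(B)=d(B)+\mathbb E[\mu]$ be its honest utility. IR and WBB give $H(\emptyset)=0$. The miner can drop or add bidders and then run the inclusion rule. So MIC gives
$$H(B')\le H(B)\ \text{ for }B'\subseteq B,\qquad H(B\cup F)\le H(B)+\mathrm{pay}(F).\tag{4}$$

*Step 1: equal bids generate large rebates.* Let $m=2\lceil6k/\alpha\rceil\le14k/\alpha$. For $y\in[1,R]$, the instance $y^m$ has $\mathrm{OPT}=ky\ge1$. By Claim 1, its bidders have total utility at most $\alpha ky/2$. The holders must therefore receive at least $\alpha ky/2$ in total, so
$$H(y^m)\ge\varepsilon\alpha ky/2.\tag{5}$$

*Step 2: every wide range contains a cheap bid.* Fix the other accounts and let $0<a<b\le R$. Almost everywhere, $(U(z)/z)'=p(z)/z^2$. Since $U(a)\ge0$ and $U(b)\le U(a)+b-a$,
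$$\int_a^b\frac{p(z)}{z^2}\,dz=\frac{U(b)}b-\frac{U(a)}a<1.$$
Hence some $z\in[a,b]$ has $p(z)\le z/\ln(b/a)$.

*Step 3: many bids that generate small rebates.* Define
$$J=\Big\lfloor\frac{56k}{\varepsilon\alpha^2}\Big\rfloor+1,\qquad M_J=\frac4{\varepsilon\alpha},\qquad M_{j-1}=e^{3M_j}\quad(1\le j\le J).$$
Suppose that $R\ge M_0$. Starting from $y_0=R$, we construct $y_1\ge\dots\ge y_J$ with
$$H(y_1,\dots,y_j)\le y_j/M_j.$$
For $j=0$ this holds because $H(\emptyset)=0$.

Given $y_1,\dots,y_{j-1}$, Step 2 provides a bid $y_j\in[e^{-2M_j}y_{j-1},\,y_{j-1}]$ whose expected payment against them is at most $y_j/(2M_j)$. By (4) and $e^{M_j}\ge2M_j$,
$$H(y_1,\dots,y_j)\le\frac{y_je^{2M_j}}{M_{j-1}}+\frac{y_j}{2M_j}\le\frac{y_j}{M_j}.$$

Put $y=y_J$. Since $M_{j-1}\ge3M_j$, we have $\sum_{j\ge1}M_j\le\frac32M_1$. Thus $y\ge Re^{-3M_1}=R/M_0\ge1$. Also, $H(y_1,\dots,y_J)\le\varepsilon\alpha ky/4$.

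*Step 4: a capacity violation.* Let $C_i$ be $(y_1,\dots,y_J)$ with its $i$th entry removed. By (4) and (5),
$$H(C_i)\le\varepsilon\alpha ky/4,\qquad H(C_i\cup y^m)\ge\varepsilon\alpha ky/2.$$
By (4), the $m$ added bids pay at least $\varepsilon\alpha ky/4$ in total. By anonymity and IR, each is confirmed with probability at least $\varepsilon\alpha k/(4m)\ge\varepsilon\alpha^2/56$.

Now consider the instance $(y_1,\dots,y_J)\cup y^{m-1}$. Bidder $i$ faces $C_i\cup y^{m-1}$ and bids $y_i\ge y$. By monotonicity, she too is confirmed with probability at least $\varepsilon\alpha^2/56$. Summing over $i\le J$ gives more than $k$ expected confirmations, which is impossible.

Therefore $R<M_0$. Since $M_j\ge4$, we have $\log(6M_{j-1})\le6M_j$. Using $\log^*(24x)\le4x$ for $x\ge1$,
$$\log^*R\le J+\log^*\frac{24}{\varepsilon\alpha}\le\frac{61k}{\varepsilon\alpha^2}.$$
Rearranging proves the bound. For unbounded values, restrict the mechanism to $[0,R]$ and let $R\to\infty$. ∎

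## B Proofs for Results from Section 6

### B.1 Proof of Claim 2

Let $x=y/\rho\ge1$. The expectation in the claim is at least $(y/x)\,\mathbb E[\xi\,\mathbf 1\{\xi\le x\}]$. The first component of $\xi$ contributes
$$\Big(1-\frac1k\Big)\Big(1-\beta+\int_1^x\beta(1-\beta)s^{\beta-1}\,ds\Big)=\gamma x^\beta$$
to $\mathbb E[\xi\,\mathbf 1\{\xi\le x\}]$. With $n=\lfloor\log x\rfloor$, the second contributes at least
$$\frac{2^n}{k(n+1)(n+2)}\ge\frac{x}{2k(2+\log x)^2}.$$
The expectation in the claim is therefore at least $y\,h(1/x)$. Since $1/x\ge t$, this is at least $y\,h(t)$. ∎

### B.2 Proof of Claim 3

**Part (a).** At a point $u\in(x_0+n,\,x_0+n+1)$, the slope of $\theta$ is at most
$$\frac\Lambda\kappa h(t_{n-2})\le\frac\Lambda\kappa h(\theta(u-2)).$$
For $u\le x+1$, this is at most $(\Lambda/\kappa)\,h(\theta(x-1))$. Integrate over $[x+1-s,\,x+1]$.

For the remaining statements, let $\ell=\log k\ge10$. We use the following inequalities, all valid for $k\ge1024$:
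$$3+2\log(5\ell)\le2\ell,\qquad12\ln k+7\le3\sqrt k,\qquad2(2+4\ell)^2\le k^2.\tag{6}$$

**Step 1: $t_{3L}\ge k^{-4}$.** Let $\lambda_n=\log(1/t_n)$. Since $\Lambda/\kappa\ge1/k$, recurrence (3) gives $t_{n+3}\ge1/(2k^2(2+\lambda_n)^2)$ for $n\ge0$. Hence, if $\lambda_n\le4\ell a$ for some $a\ge1$, then
$$\lambda_{n+3}\le1+2\ell+2\log(5\ell a)\le4\ell-2+2\log a\le4\ell\max\{1,\log a\}.$$
Initially, $\lambda_0=4\ell+\log R\le4\ell R$. Applying $a\mapsto\max\{1,\log a\}$ to $R$ a total of $L$ times gives $1$. So $\lambda_{3L}\le4\ell$.

**Step 2: the remaining number of steps.** We show that if $n\ge0$ and $t_n\ge k^{-4}$, then
$$N-n\le S(1-t_n^\beta)+12\ln k+3.\tag{7}$$
This is immediate if $N-n\le3$. Otherwise, take $n+2\le j\le N-2$. Then $t_{j+1}<1$, so the cap in (3) is inactive. By concavity of $t^\beta$ and the identity $\beta\Lambda\gamma/\kappa=1/S$,
$$t_{j+1}^\beta-t_j^\beta\ \ge\ \beta t_{j+1}^{\beta-1}(t_{j+1}-t_j)\ \ge\ \frac1S\Big(\frac{t_{j-2}}{t_{j+1}}\Big)^{1-\beta}\ \ge\ \frac1S\Big(1-\ln\frac{t_{j+1}}{t_{j-2}}\Big).$$
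The last inequality uses $s^{1-\beta}\ge s\ge1+\ln s$ for $0<s\le1$.

Sum over these $N-n-3$ values of $j$. The left sides total at most $1-t_n^\beta$. The logarithms total at most $3\ln(1/t_n)\le12\ln k$, because each increment $\ln(t_{i+1}/t_i)$ with $i\ge n$ is counted at most three times. This proves (7).

Taking $n=3L$ and using (6),
$$N\le3L+S+12\ln k+3\le k-3\sqrt k-4.$$
In particular, $N\le k$ and $x_0\ge3\sqrt k+2$.

**Step 3: part (b).** Suppose that $\theta(x+1)>\tau$. Then $x>x_0-1$, so $x-3\Lambda\ge1$. Let $t=\theta(x-1)$. We first show that
$$\kappa t\le(x-3\Lambda)\,h(t).\tag{8}$$

Suppose $t\le k^{-4}$. The function $t(2+\log(1/t))^2$ is increasing on $(0,1/2]$. By (6),
$$\frac{h(t)}t\ge\frac{k^3}{2(2+4\ell)^2}\ge k\ge\kappa,$$
which gives (8).

Suppose instead that $t>k^{-4}$. Then $t>\tau$, so $n=\lceil x-1-x_0\rceil\ge1$. We have $t_n\ge t$ and $x>x_0+n$. By (7), (6) and $k-S\ge6\sqrt k$,
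$$x>k-2-(N-n)\ge k-S-12\ln k-5+St^\beta\ge3\Lambda+St^\beta.$$
Hence $(x-3\Lambda)h(t)\ge St^\beta\cdot\gamma t^{1-\beta}=\kappa t$, which again gives (8).

Finally, part (a) with $s=2$, together with (8), gives
$$\kappa\,\theta(x+1)\le\kappa t+2\Lambda h(t)\le(x-\Lambda)h(t).\qquad∎$$

### B.3 Proof of Claim 4

Part (a) holds because $\theta$ is non-decreasing, $D_B(y)$ is non-decreasing in $B$, and $D_B(y)\le D_{B-a}(y)+1$.

For (b), there is nothing to prove if $I=A$. Otherwise, let $y^*$ be the highest effective bid outside $I$. The block has size greater than $k-1$, and all its effective bids are at least $y^*$.

For $y>y^*$, we have $D_{A-a}(y)=D_{I-a}(y)$. For $0<y\le y^*$, both quantities exceed $k-2$, where $\theta$ equals $1$. The expressions maximized in $P$ and $Q$ therefore agree for $A-a$ and $I-a$. This also shows that $P(A-a)\ge y^*$, and $y^*\ge z_a$ if $a\notin I$. ∎

### B.4 Proof of Claim 5

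Write $Q(I)=y\,\theta(D+1)$, where $D=D_I(y)$. If $\theta(D+1)=\tau$, then $Q(I)\le kR\tau=k^{-3}$ and $G(I)=0$.

Otherwise, every $c\in I$ with $z_c\ge y$ satisfies
$$y\,\theta(D-1)\le P(I-c)\le Q(I)\le y\le z_c.$$
By Claim 2, $\pi_c\ge\sigma_c\,y\,h(\theta(D-1))$. These accounts have total size $D$, and $\sum_c\sigma_cw_c\le1$. Using Claim 3(b),
$$\overline T=\sum_{c\in I}(1-\Lambda w_c)\pi_c\ \ge\ (D-\Lambda)\,y\,h(\theta(D-1))\ \ge\ \kappa\,Q(I)\ \ge\ G(I).$$

Since $G(I-a)\le G(I)$ and the stakes sum to $1$, the rebates sum to at most $T$. If $\overline T>0$, the expected rebate is $w_aG(I-a)$ by definition. If $\overline T=0$, then $G(I-a)=0$ and the same formula holds. ∎

### B.5 Proof of Claim 6

We first show that, for every $a\in F$,
$$G(I-a)\le G(I\setminus F)+\Lambda\sum_{c\in(F\cap I)-a}\pi_c.\tag{9}$$
Write $Q(I-a)=y\,\theta(D+1)$, where $D=D_{I-a}(y)$. Let $F'$ consist of the accounts $c\in(F\cap I)-a$ with $z_c\ge y$, and let $s$ be their total size. Then $Q(I\setminus F)\ge y\,\theta(D+1-s)$. By Claim 3(a),
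$$G(I-a)-G(I\setminus F)\le\Lambda s\,y\,h(\theta(D-1)).$$
For $c\in F'$, we have $D_{I-c}(y)\ge D-1$. Together with Claim 4(a), this gives
$$y\,\theta(D-1)\le P(I-c)\le P(I)\le Q(I-a)\le y\le z_c.$$
By Claim 2, $\pi_c\ge\sigma_c\,y\,h(\theta(D-1))$. Summing over $F'$ proves (9).

Multiply (9) by $w_a$ and sum over $a\in F$. By Claim 5, the expected rebates to $F$ are at most
$$w\,G(I\setminus F)+\Lambda\sum_{c\in F\cap I}(w-w_c)\,\pi_c.$$
The expected fees of $F$ are $\sum_{c\in F\cap I}(1-\Lambda w_c)\pi_c$. Subtracting the rebates from the fees proves the claim. ∎

### B.6 Proof of Theorem 4

**IR and WBB.** Rebates are non-negative. A confirmed account has $(1-\Lambda w_a)\xi P(I-a)\le b_a$, so its fee is at most $\sigma_ab_a$. An unconfirmed account pays no fee. This proves IR. Claim 5 proves WBB.

**UIC.** Fix a user with value $v$, size $\sigma$ and stake $w$, and let $B$ be the other accounts. For every tie-breaking order, her honest expected utility is
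$$w\,G(B)+\sigma\,\mathbb E\big[(v-(1-\Lambda w)\,\xi P(B))^+\big].\tag{10}$$
Indeed, her expected rebate is $wG(B)$ by Claims 4(b) and 5. If she is included, she is confirmed exactly when $v\ge(1-\Lambda w)\xi P(B)$, and she pays that amount per unit. If she is not included, Claim 4(b) and $\xi\ge1$ show that the positive part in (10) is zero.

Now suppose that she opens a set $F$ of accounts. Fix the tie-breaking order, and let $I$ be the block selected from $A=B\cup F$. By Claim 4, we have $G(I\setminus F)\le G(B)$, and every $c\in F\cap I$ has
$$P(I-c)=P(A-c)\ge P(B).$$
Let $E$ be the event that one of her confirmed accounts has size at least $\sigma$. Then
$$\sum_{c\in F\cap I}\pi_c\ge\sigma\,\mathbb E[\xi P(B)\,\mathbf 1_E].$$
By Claim 6 and $1-\Lambda w>0$, her expected utility is at most
$$w\,G(B)+\sigma\,\mathbb E\big[(v-(1-\Lambda w)\,\xi P(B))\,\mathbf 1_E\big],$$
which is at most (10).

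**MIC.** Let the miner have stake $w\le\varepsilon$, and let $B$ be the other accounts. By (10) with $v=0$, its honest expected utility is $wG(B)$. Suppose that it opens accounts $F$ and chooses any feasible $I\subseteq B\cup F$. By Claims 6 and 4(a), its expected utility is at most $wG(I\setminus F)\le wG(B)$. ∎

### B.7 Proof of Theorem 5

Let $A$ be the set of honest accounts, and put $\rho=P(A)$. By Claim 4(a), $P(A-i)\le\rho\le Q(A-i)$ for every user $i$. Keeping only the event $\xi=1$ in the second term of (10),
$$\mathbb E[u_i]\ge w_i\,\kappa(\rho-k^{-3})+\gamma\,\sigma_i(v_i-\rho)^+.$$
Every set $C$ of users of total size at most $k$ satisfies
$$\sum_{i\in C}\sigma_iv_i\le k\rho+\sum_i\sigma_i(v_i-\rho)^+.$$
Since $\sum_iw_i=1$ and $\kappa/k\le\gamma\le1$, summing over users gives
$$\sum_i\mathbb E[u_i]\ \ge\ \frac\kappa k\Big(k\rho+\sum_i\sigma_i(v_i-\rho)^+\Big)-k^{-2}\ \ge\ \frac\kappa k\,\mathrm{OPT}-k^{-2}.$$
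Finally,
$$\frac\kappa k=(1-\beta)\Big(1-\frac1k\Big)\Big(1-\frac6{\sqrt k}-\frac{3L}k\Big)\ \ge\ 1-\varepsilon-\frac7{\sqrt k}-\frac1k-\frac{3L}k.$$
The bound on SI follows from $\mathrm{OPT}\ge1$ and $k^{-1}+k^{-2}\le k^{-1/2}$. ∎
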